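# ON THE LARGE DEVIATIONS PRINCIPLE FOR TAME FEEDBACK ALLOCATION RULES WITH GAUSSIAN-TYPE POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_t$ be the sum of $t$ observations drawn sequentially from $r$ populations in $\mathbb R^d$, and let $\overline X_n=S_n/n$. Suppose that the populations have densities between $C^{-1}e^{-C|y|^\alpha}$ and $Ce^{-|y|^\alpha/C}$ for a common $\alpha>1$, as nondegenerate normal populations do. Suppose also that the selection probabilities are functions of the horizon, the time and $S_t$ which are definable in an o-minimal structure. This covers every finite formula in arithmetic operations, exponentials, logarithms and comparisons. We show that $\overline X_n$, and the whole rescaled path, satisfy a full large deviations principle. The rule may be discontinuous along surfaces which are curved, have cusps, meet in any codimension and move with the horizon. The same proof gives the sample path principle for small noise diffusions with identity diffusion matrix and any bounded definable drift. The rate function is obtained as a limit, not in closed form. For lattice populations the conclusion can fail.

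**1. INTRODUCTION.** Let $E_1,\dots,E_r$ be populations with distributions $F_1,\dots,F_r$ on $\mathbb R^d$. At time $t$ an allocation rule $\pi$ uses the past to select a population $A_t$, and a fresh observation $X_t$ is drawn from it. Put $S_n=\sum_{t\le n}X_t$, $\overline X_n=S_n/n$ and $c_n^\pi(\theta)=n^{-1}\log E^\pi[e^{\theta\cdot S_n}]$.

Burnetas & Katehakis (1996) gave a rule for which $c_n^\pi$ does not converge: it alternates between two populations in runs of doubling length. They therefore proved upper and lower large deviation bounds which hold for all rules but have different rate functions. Bounds which are extremal over all rules appear in Shimkin (1993) and Chen, Feng & Zhang (2022). These results do not say whether a given adaptive rule has a rate function of its own. Wang, Tzeng & Proutiere (2023) describe this question as open for adaptive sampling, and prove an upper bound.

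The answer is known for various rules with continuous feedback (cf. Franchini (2017)). A rule which compares statistics, however, is discontinuous. For Markov processes with discontinuous statistics, Dupuis, Ellis & Weiss (1991) proved a general upper bound. Matching bounds are known for a single interface (Dupuis & Ellis (1992), Boué, Dupuis & Ellis (2000), Chiang & Sheu (2000)). They are also known for lattice processes of queueing type, whose discontinuities lie on flat faces (Dupuis & Ellis (1995), Ignatiouk-Robert (2005)). These arguments rely on invariance, exact or local, under translations along the discontinuities.

In this paper we show that, for populations satisfying the density bounds (2.1) below, the full principle holds for every rule which is a definable function of $(n,t,S_t)$. We call such rules *tame*. There is no further condition on the discontinuities. The theorem does not cover lattice populations, or rules which read the exact number of samples taken from each population. It does cover rules which read these numbers with an arbitrarily small added noise (Corollary 2.8).

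The proof avoids identifying the limit. At the exponential scale a transition density is the value of a shortest path problem with a number of steps of order $n$. We prove that the value of a definable shortest path problem, with costs comparable to distance, is within a factor $1+\varepsilon$ of a definable function, however many steps are needed (Theorem 2.2). A bounded definable function of $n$ cannot oscillate, so the limit exists.

The closest predecessor of Theorem 2.2 is the approximation of the Euclidean geodesic distance in a subanalytic set by Kurdyka & Orro (1997); see also Bernig & Lytchak (2007). There a nearly shortest path need visit each cell of a decomposition only once. Here it may have to pass between cells arbitrarily often.

**2. PROOF OF THE LARGE DEVIATIONS PRINCIPLE.** We assume that $F_k$ has a density $f_k$ and that, for some $\alpha>1$ and $C\ge1$,

$$C^{-1}e^{-C|y|^\alpha}\le f_k(y)\le Ce^{-|y|^\alpha/C},\qquad y\in\mathbb R^d,\ k=1,\dots,r.\tag{2.1}$$

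Vector outcomes arise, for instance, when $d$ normal treatments are tested in stages, each at least once per stage. Then $E_k$ is a design for one stage and $X_t$ is the vector of stage means.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$ with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

Fix such a structure and call its members *definable*. A function is definable if its graph is, and a family of sets $Z_a$, with $a$ in a Euclidean space, is definable if $\{(a,x):x\in Z_a\}$ is. Anything specified from definable objects by a finite formula with quantifiers over real variables, such as an infimum, is again definable. There are such structures containing $\exp$ and $\log$ (Wilkie (1996)), and also the normal distribution function (Speissegger (1999)).

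A rule is *tame* if, when the horizon is $n$,

$$P[A_{t+1}=k\mid A_1,X_1,\dots,A_t,X_t]=\pi_k(n,t,S_t),$$

where $(\pi_1,\dots,\pi_r)$ is a definable map from $\mathbb R^{2+d}$ to the probability simplex. It may be deterministic, and it need not depend on $n$. The densities $f_k$ need not be definable. For real $a,t$ put

$$q_a(t,x;t+1,y)=\sum_k\pi_k(a,t,x)f_k(y-x),$$

and define the $m$-step densities $q_a(t,x;t+m,y)$ by the Chapman–Kolmogorov integrals.

The doubling rule of Burnetas & Katehakis (1996) shows that tameness cannot be dropped. The next example shows that (2.1) cannot be dropped either.

**Example 1.** Let $d=r=2$, let $F_1$ be uniform on $\{0,1\}^2$ and let $F_2$ be the unit mass at $0$. Select $E_2$ exactly when $S_t=(u,v)$ satisfies $u^2-2v^2=1$. This rule is tame, and it stops the walk at the first solution reached. The solutions $(u_j,v_j)$ are given by $u_j+v_j\sqrt2=(3+2\sqrt2)^j$.

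Put $z=(\sqrt2,1)/20$. The walk can reach $(u_j,v_j)$ by $v_j$ vertical and then $u_j$ horizontal steps. Hence, for $n=20v_j$ and $j$ large, $\overline X_n$ lies in any given neighborhood of $z$ with probability at least $4^{-3n/20}$. For $n=40v_j$, $j$ large, and a small ball $O$ about $z$, the set $nO$ contains no solution. Then $\overline X_n\in O$ requires at most $3n/20$ successes in $2n$ fair trials, which has probability at most $2^{-n}$. Thus no large deviations principle holds.

Lemma 2.1 collects the facts on definable sets which we need. Parts 1 and 2 follow from the monotonicity and cell decomposition theorems (van den Dries (1998), Chapters 3 and 7). Part 3 is the decomposition into L-regular cells of Kurdyka (1992), in the form with parameters of Kurdyka & Parusiński (2006), Section 1. On such a cell with empty interior one coordinate is, after a rotation, a Lipschitz function of the others, and $P_j$ below omits that coordinate.

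**Lemma 2.1**

1. *A bounded definable function on $[1,\infty)$ has a limit at infinity. A uniformly bounded definable family of functions of one variable has uniformly bounded total variation.*
2. *A definable function on an open set is $C^1$ on a dense open subset. The boundary of a definable set is nowhere dense.*
3. *For each $D$ there is $K=K(D)\ge1$ such that every definable family $Z_a\subset\mathbb R^D$ is a finite union of definable families $Z_a^j$ with the following properties. Any $x,y\in Z_a^j$ are joined in $Z_a^j$ by an arc of length at most $K|x-y|$. If all $Z_a$ have empty interior, there are orthogonal projections $P_j$ onto hyperplanes with $|x-y|\le K|P_jx-P_jy|$ for $x,y\in Z_a^j$.*

A *cost* on $\mathbb R^D$ is a definable function $\gamma_a(x,y)$ such that $L^{-1}|x-y|\le\gamma_a(x,y)\le L|x-y|$ for some constant $L$ and all $a,x,y$. A *chain* is a finite sequence $x_0,\dots,x_m$, and its *links* are the consecutive pairs. Its *length* is $\sum|x_i-x_{i-1}|$ and its *value* is $\sum\gamma_a(x_{i-1},x_i)$. Let $\gamma_a^*(x,y)$ be the infimum of the values of chains from $x$ to $y$. It satisfies the triangle inequality and the same bounds as $\gamma_a$, so it is $L$-Lipschitz in each variable.

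**Theorem 2.2** *For every cost $\gamma$ and every $\varepsilon>0$ there is a cost $g$ with $\gamma_a^*\le g_a\le(1+\varepsilon)\gamma_a^*$ for all $a$.*

This is proved in Section 3. We now state the main theorem.

**Theorem 2.3** *Assume (2.1), and let $\pi$ be tame.*

1. *There is a continuous function $W(s,x;s',x')\ge0$, defined for $0\le s<s'\le1$ and $x,x'\in\mathbb R^d$, such that*
$$-\frac1n\log q_n(t_n,x_n;t_n',x_n')\to W(s,x;s',x')\tag{2.2}$$
*whenever $t_n,t_n'$ are integers and $(t_n,x_n,t_n',x_n')/n\to(s,x,s',x')$.*

2. *The function $I^\pi(z)=W(0,0;1,z)$ has compact level sets. For all closed sets $F$ and open sets $O$ in $\mathbb R^d$,*
$$\varlimsup_{n\to\infty}\frac1n\log P^\pi[\overline X_n\in F]\le-\inf_FI^\pi,\qquad \varliminf_{n\to\infty}\frac1n\log P^\pi[\overline X_n\in O]\ge-\inf_OI^\pi.$$
*Moreover $c_n^\pi(\theta)\to\sup_z(\theta\cdot z-I^\pi(z))$ for every $\theta$.*

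3. *The polygonal paths $\phi_n$ with $\phi_n(t/n)=S_t/n$ satisfy the large deviations principle in the space of continuous paths on $[0,1]$ starting at $0$, with the uniform norm. The rate function has compact level sets and equals*
$$\sup_{0=s_0<\dots<s_m\le1}\ \sum_{i=1}^mW(s_{i-1},\phi(s_{i-1});s_i,\phi(s_i)).$$

**Proof.** Put $\zeta=(s,x)$ and $\zeta'=(s',x')$, and fix $B>|x'-x|/(s'-s)$. For small $\varepsilon>0$, Lemma 2.7 below provides a cost $\gamma$ on $\mathbb R^{1+d}$. By that lemma and the Lipschitz property of $\gamma_n^*$,

$$\varlimsup_{n\to\infty}\frac1n\big|\log q_n(t_n,x_n;t_n',x_n')+\gamma_n^*(n\zeta,n\zeta')\big|\le C_2\varepsilon,\tag{2.3}$$

where $C_2$ does not depend on $\varepsilon$.

For $\eta>0$, Theorem 2.2 gives a cost $g$ with $\gamma^*\le g\le(1+\eta)\gamma^*$. The function $a\mapsto g_a(a\zeta,a\zeta')/a$ is bounded and definable, so it converges as $a\to\infty$. Since $\eta$ is arbitrary, $\gamma_n^*(n\zeta,n\zeta')/n$ converges too. Letting $\varepsilon\to0$ in (2.3) shows that the limit (2.2) exists and depends only on $\zeta,\zeta'$. Convergence along all approximating sequences implies that $W$ is continuous and that the convergence is locally uniform. By Lemma 2.4, $0\le W<\infty$. This proves part 1.

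By Lemma 2.4, $\int_0^1|\dot\phi_n|^\alpha\le V$ outside an event of probability at most $e^{(C_1-V/(2C))n}$. Since $\alpha>1$, the paths from $0$ with this property form a compact set. Thus $\phi_n$ is exponentially tight. On the same event $|\phi_n(s)-S_{\lfloor ns\rfloor}/n|\le(Vn)^{1/\alpha}/n$, so these two variables are exponentially equivalent.

The vector $(S_{\lfloor ns_i\rfloor}/n)_{1\le i\le m}$ has density equal to $n^{dm}$ times a product of transition densities. Part 1 gives its large deviation bounds on open and on compact sets, with the sum of the $W$'s as rate. Exponential tightness extends the upper bound to closed sets and makes the level sets compact. The case $m=1$, $s_1=1$ gives the bounds in part 2.

Since $c_n^\pi(2\theta)\le\max_k\log\int e^{2\theta\cdot y}dF_k(y)<\infty$, Varadhan's lemma gives the limit of $c_n^\pi$. Part 3 follows from the Dawson–Gärtner theorem and exponential tightness (Dembo & Zeitouni (1998), Theorems 4.3.1 and 4.6.1 and Corollary 4.2.6). □

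Put $G(m,v)=m+|v|^\alpha/m^{\alpha-1}$ and $Q=[0,1)^d$. The *energy* of a path $y_0,\dots,y_m$ is $\sum|y_l-y_{l-1}|^\alpha$.

**Lemma 2.4** *There is $C_1\ge1$, depending only on $d,\alpha,C$, such that for every integer $m\ge1$:*

1. *$e^{-C_1G(m,y-x)}\le q_a(t,x;t+m,y)\le C$.*
2. *The $m$-step paths with energy above $Vm$ have probability at most $e^{(C_1-V/(2C))m}$, and contribute at most this amount to $q_a(t,x;t+m,y)$.*

**Proof.** Every one-step density satisfies (2.1). For the upper bound in part 1, bound the last step by $C$ and integrate the others. For the lower bound, restrict the $l$-th intermediate point to $x+l(y-x)/m+Q$. Each step then has length at most $|y-x|/m+\sqrt d$.

For part 2, write $e^{-|y|^\alpha/C}$ as the square of $e^{-|y|^\alpha/(2C)}$. The first factors have product at most $e^{-Vm/(2C)}$, and the second are bounded and integrable. □

For an integer $T\ge1$ and $v\in\mathbb Z^d$ define the block probability

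$$p_a(t,x;v)=\int_{x+Q}\int_{x+v+Q}q_a(t,y;t+T,y')\,dy'\,dy\ \le1.$$

The next lemma rests on the approximate definability of volumes, an idea found in Karpinski & Macintyre (1997).

**Lemma 2.5** *For each $T,v$ and integer $j\ge0$ there is a definable family $D_a(v,j)\subset\mathbb R^{1+d}$ with*

$$\{w:p_a(w;v)\ge e^{-j}\}\subset D_a(v,j)\subset\{w:p_a(w;v)\ge e^{-j-1}\}.$$

**Proof.** Let $\Phi$ range over a uniformly bounded definable family of functions, and let $[y]_h$ be $y$ rounded down to the grid of mesh $h$. Round one coordinate at a time and use the bound on total variation in Lemma 2.1. On any fixed cube this gives

$$\int|\Phi(y)-\Phi([y]_h)|\,dy=O(h),\quad\text{uniformly in the family}.\tag{2.4}$$

Now $p_a(t,x;v)$ is a finite sum, over $k_0,\dots,k_{T-1}$, of integrals $\int\Phi\varphi\,dy_0\cdots dy_T$, where

$$\Phi=\prod_{l<T}\pi_{k_l}(a,t+l,x+y_l),\qquad \varphi=\mathbf 1_Q(y_0)\mathbf 1_{v+Q}(y_T)\prod_{l<T}f_{k_l}(y_{l+1}-y_l).$$

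The function $\varphi$ is bounded, integrable and independent of $(a,t,x)$. Restrict to a large cube and apply (2.4). This approximates $p_a(t,x;v)$, uniformly within $e^{-j}/4$, by a finite linear combination $\tilde p$ of definable functions of $(a,t,x)$. Take $D_a(v,j)=\{\tilde p\ge\frac34e^{-j}\}$. □

Time is a real variable in $D_a(v,j)$, whereas the process moves at integer times. The following lemma reconciles the two. In the rest of this section $K=K(d+1)$.

**Lemma 2.6** *Let $D_a\subset\mathbb R^{1+d}$ be a definable family and let $R\ge1$. There is $N_1$, independent of $a$, with the following property. Suppose that points $w_i=(t_i,x_i)\in D_a$ satisfy $|t_i-t_l|\ge1$ and $|w_i-w_l|\le R|t_i-t_l|$ for $i\ne l$. Then all but at most $N_1$ of them lie within $2KR$ of a point of $D_a$ with integer time.*

**Proof.** Let $Z_a$ be the set of $w=(t,x)\in D_a$ such that, for some $\tau\in[0,1]$, no point of $D_a$ with time $t+\tau$ lies within $2KR$ of $w$. This family is definable and contains every exceptional point. Decompose it as in Lemma 2.1. It suffices to show that no piece contains two of the $w_i$.

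Suppose that a piece contains $w_i$ and $w_l$, with $\Delta=t_l-t_i\ge1$. They are joined in $Z_a$ by an arc of length at most $KR\Delta$. Its first visits to the times $t_i,t_i+1,\dots,t_i+\lfloor\Delta\rfloor$ determine $\lfloor\Delta\rfloor\ge\Delta/2$ subarcs. One of these has length at most $2KR$. It starts at a point $(t,x)\in Z_a$, lies in $D_a$, and passes through every time in $[t,t+1]$. This contradicts the definition of $Z_a$. □

**Lemma 2.7** *Fix $B>0$. There is $C_2$ such that, for every sufficiently small $\varepsilon>0$, there are a cost $\gamma$ on $\mathbb R^{1+d}$ and a number $N_0$ with*

$$|\log q_a(w;w')+\gamma_a^*(w,w')|\le C_2\varepsilon N$$

*for all $a$ and all $w=(t,x)$, $w'=(t+N,x')$, where $t$ and $N\ge N_0$ are integers and $|x'-x|\le BN$.*

**Proof.** Constants in $O(\cdot)$ depend only on $d,\alpha,C,B$, and $N$ is taken large after $\varepsilon$ is fixed. Put

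$$M=\lceil1/\varepsilon\rceil,\qquad J=\lceil1/\varepsilon^2\rceil,\qquad \lambda=M2^{\alpha J}/\varepsilon,\qquad \Lambda=4^\alpha C_1.$$

Choose an integer $b\ge\max(2^{J+7}K,16\sqrt d)$ so large that $U=Mb$ satisfies $\log U\le\varepsilon U$. Put $T=U-b$.

For $v,u\in\mathbb Z^d$ and an integer $j\ge0$, a *move* of type $(v,u,j)$ goes from a point $z\in D_a(v,j)$ to $z+(U,v+u)$. It represents a block of $T$ steps followed by a buffer of $b$ steps. Its *price* is

$$j+\varepsilon G(T,v)+\Lambda G(b,u).$$

Let $\gamma_a(z,z')$ be the minimum of $\lambda|z'-z|$ and the prices of all moves from $z$ to $z'$. Since $\alpha>1$, only finitely many types have price below $\lambda$ times their length. We keep only these, so $\gamma$ is definable. Since $m+|v|\le2G(m,v)$, every price is at least $\varepsilon/2$ times the length of the move. Hence $\gamma$ is a cost.

Write $q=q_a(w;w')$ and $\gamma^*=\gamma_a^*(w,w')$.

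*Step 1: $\gamma^*\le-\log q+O(\varepsilon N)$.* By Lemma 2.4, $-\log q=O(N)$, and there is $V=O(1)$ such that the paths $(y_l)$ of energy at most $VN$ contribute at least $q/2$ to $q$.

Let $m=\lfloor N/U\rfloor-2$. For an offset $o\in\{b,2b,\dots,Mb\}$ put $t_i=t+o+(i-1)U$, $1\le i\le m+1$. The buffers $[t_i+T,t_{i+1}]$ belonging to different offsets have no steps in common. So each of these paths has an offset for which the buffers carry energy at most $VN/M$. The *skeleton* of the path consists of the first such offset and the integer vectors

$$x_i=\lfloor y_{t_i}\rfloor,\qquad v_i=\lfloor y_{t_i+T}\rfloor-x_i,\qquad u_i=x_{i+1}-x_i-v_i.$$

By Hölder's inequality,

$$\sum_iG(T,v_i)=O(N),\qquad\sum_iG(b,u_i)=O(\varepsilon N).\tag{2.5}$$

A skeleton is determined by its offset and the $2m+1$ vectors $x_1-\lfloor x\rfloor,v_i,u_i$, whose total $\ell^1$ norm is $O(N)$. The number of skeletons is therefore at most

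$$Me^{O(N/U)}\Big(\sum_{h\in\mathbb Z}e^{-|h|/U}\Big)^{d(2m+1)}\le Me^{O(N/U)}(3U)^{d(2m+1)}=e^{O(\varepsilon N)}.$$

Bound by $C$ the $m+1$ transition densities before, between and after the blocks. It follows that the paths with a given skeleton contribute at most $C^{m+1}\prod_ip_a(t_i,x_i;v_i)$. Hence, for some skeleton, the integers $j_i=\lceil-\log p_a(t_i,x_i;v_i)\rceil$ satisfy $\sum j_i\le-\log q+O(\varepsilon N)$.

The moves of types $(v_i,u_i,j_i)$ form a chain from $(t_1,x_1)$ to $(t_{m+1},x_{m+1})$, and $\gamma_a$ is at most the price on each link. Its ends are within $3U$ time steps of $w$ and $w'$. Each step has length at most $(VN)^{1/\alpha}$, so two further links of value $o(N)$ complete the chain. Together with (2.5), this proves Step 1.

*Step 2: $-\log q\le\gamma^*+O(\varepsilon N)$.* Take a chain from $w$ to $w'$ of value at most $\gamma^*+1$, which is $O(N)$ by Step 1. Let its moves, in order, have types $(v_i,u_i,j_i)$, starting points $w_i=(t_i,x_i)$ and end points $w_i^+$, $1\le i\le m$. All other links are charged $\lambda$ times their length. Put $w_0^+=w$, $w_{m+1}=w'$ and $\Gamma_i=|w_{i+1}-w_i^+|$. Then

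$$\sum_{i=1}^m\big(j_i+\varepsilon G(T,v_i)+\Lambda G(b,u_i)\big)+\lambda\sum_{i=0}^m\Gamma_i\le\gamma^*+1.\tag{2.6}$$

In particular $|mU-N|\le\sum\Gamma_i=O(\varepsilon N)$.

The chain may jump, even backwards in time. We repair it by truncation with maximal functions, as in Acerbi & Fusco (1984). Put $s_0=0$, $s_i=(|v_i|+|u_i|)/U$ and $g_i=\Gamma_i/b$. Let $s_i^*$ and $g_i^*$ be the largest averages of these sequences over intervals of indices containing $i$.

By (2.6) and the Hardy–Littlewood inequality, $\sum(s_i^*)^\alpha=O(N/(\varepsilon U))$. Also

$$\sum_{h=1}^J2^{h\alpha}\#\{i:s_i^*>2^h\}\le2\sum_i(s_i^*)^\alpha.$$

So there is $R\in\{2,4,\dots,2^J\}$ with $R^\alpha\#\{i:s_i^*>R\}=O(\varepsilon N/U)$. The weak type inequality gives

$$\#\{i:g_i^*>1/16\}=O(N/(\lambda b))=O(2^{-\alpha J}\varepsilon N/U).$$

Discard the moves with $s_i^*>R$ or $g_i^*>1/16$, and also moves $1$ and $m$. For a remaining move $i$ and any $l$ with $i<l\le m+1$,

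$$\Big|w_l-w_i-\sum_{h=i}^{l-1}(U,v_h+u_h)\Big|\le\frac{(l-i)b}{16},\qquad\sum_{h=i}^{l-1}(|v_h|+|u_h|)\le R(l-i)U.\tag{2.7}$$

Thus remaining moves $i<l$ satisfy $t_l-t_i\ge(l-i)U/2$ and $|w_l-w_i|\le2^{J+2}(t_l-t_i)$. Apply Lemma 2.6 to each of the finitely many families $D_a(v,j)$ in use. After discarding a further number of moves which is bounded independently of $a$ and $N$, each remaining move has a point

$$\hat w_i=(\hat t_i,\hat x_i)\in D_a(v_i,j_i),\qquad \hat t_i\in\mathbb Z,\qquad|\hat w_i-w_i|\le2^{J+3}K\le b/16.$$

The total number $m'$ of discarded moves satisfies

$$R^\alpha m'U=O(\varepsilon N).\tag{2.8}$$

In particular some moves remain when $\varepsilon$ is small.

For each remaining $i$, require the path to lie in $\hat x_i+Q$ at time $\hat t_i$ and in $\hat x_i+v_i+Q$ at time $\hat t_i+T$. This block contributes a factor at least $e^{-j_i-1}$ to $q$. We bound the connections between blocks by Lemma 2.4, uniformly in their end points.

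Let $i<l$ be consecutive remaining moves, with $\nu=l-i-1$ discarded moves between them. By (2.7), the time–space displacement of the connection is within $(\nu+4)b/16$ of

$$\Big(b+\nu U,\ u_i+\sum_{i<h<l}(v_h+u_h)\Big).$$

*Case 1.* $\nu=0$. The duration lies in $[b/2,2b]$ and the displacement is at most $|u_i|+b/4$. The density is therefore at least $e^{-\Lambda G(b,u_i)}$.

*Case 2.* $\nu\ge1$. The duration lies in $[\nu U/2,3\nu U]$ and the displacement is at most $4R\nu U$. The density is therefore at least $e^{-O(R^\alpha\nu U)}$.

The bounds of Case 2 also hold for the connection from the last block to $w'$, by (2.7) with $l=m+1$. They hold for the connection from $w$ to the first remaining move $l$, with $\nu=l-1\ge1$, by using the averages over $\{0,\dots,l\}$. All durations are positive, so the blocks occur in order between times $t$ and $t+N$. Multiplying, and using (2.6) and (2.8),

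$$-\log q\le\sum_{i=1}^m\big(j_i+1+\Lambda G(b,u_i)\big)+O(R^\alpha m'U)\le\gamma^*+O(\varepsilon N).\qquad\square$$

We record two consequences. Let $\Xi_t$ list, for every $k$, the number and the sum of the observations from $E_k$ up to time $t$. Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors of the same dimension, independent of the populations, with density proportional to $e^{-|\xi|^\alpha}$. For $\sigma>0$ put $\widetilde\Xi_t=\Xi_t+\sigma\sum_{l\le t}\xi_l$.

**Corollary 2.8** *Assume (2.1). If the selection probabilities are a definable function of $(n,t,S_t,\widetilde\Xi_t)$, then $\Xi_n/n$ satisfies the large deviations principle, with a rate function having compact level sets. In particular this holds for every tame rule.*

**Proof.** Let $\Xi_t^\tau=\Xi_t+\tau\sum_{l\le t}\xi_l'$, where $\tau>0$ and $(\xi_l')$ is an independent copy of $(\xi_l)$. When $E_k$ is selected, the increment of $(S_t,\widetilde\Xi_t,\Xi_t^\tau)$ is an invertible affine image of $(X_t,\xi_t,\xi_t')$. Its density thus satisfies (2.1) with another constant. By Theorem 2.3 and contraction, $\Xi_n^\tau/n$ satisfies the principle.

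As $\tau\to0$ these variables are exponentially good approximations of $\Xi_n/n$, which is exponentially tight by Lemma 2.4. The result follows from Theorem 4.2.16(a) and Lemma 1.2.18 of Dembo & Zeitouni (1998). □

**Corollary 2.9** *Let $\beta:\mathbb R^{1+d}\to\mathbb R^d$ be bounded and definable, and let $\mathcal B$ be a standard Brownian motion. The solutions of*

$$dZ_s=\beta(s,Z_s)\,ds+a^{-1/2}d\mathcal B_s,\qquad Z_0=0,\quad 0\le s\le1,$$

*satisfy the sample path large deviations principle with speed $a$ as $a\to\infty$.*

**Proof.** The process $S_t=aZ_{t/a}$ has identity diffusion matrix and drift $\beta(t/a,x/a)$. Its transition densities obey two-sided Gaussian bounds on bounded time intervals, uniformly in $a$ (Aronson (1968)). The proof of Theorem 2.3 used only such one-step bounds and Lemma 2.5, and it applies to real $a\to\infty$. Also $Z$ is exponentially equivalent to its polygonal interpolation at multiples of $1/a$. So it suffices to verify Lemma 2.5.

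Here $p_a(t,x;v)$ is the probability of a fixed event for the diffusion on $[0,T]$ started uniformly in $Q$, with drift $\psi(s,y)=\beta((t+s)/a,(x+y)/a)$. By Girsanov's theorem and Pinsker's inequality, replacing $\psi$ by $\psi'$ changes it by at most $\frac12(E\int_0^T|\psi-\psi'|^2ds)^{1/2}$.

Let $\psi'$ vanish outside a large cube. Inside it, let $\psi'$ be the step function given by the values of $\psi$ on a fine grid, rounded to a fine finite set. By (2.4) and the Gaussian upper bound, the change is uniformly small. There are finitely many possible $\psi'$, and each occurs on a definable set of $(a,t,x)$. This gives the definable approximation $\tilde p$ needed in Lemma 2.5. □

**3. PROOF OF THE APPROXIMATION THEOREM.** We prove Theorem 2.2 by induction on $D$, the case $D=0$ being trivial. After scaling we may assume that $|x-y|\le\gamma(x,y)\le L|x-y|$. The length of a chain is then at most its value. We omit the parameter $a$: all sets and functions constructed below are definable jointly in $a$, and all constants are independent of it. Links of length zero are deleted.

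For a cost $g$, let $g^{(m)}$ be the infimum of the $g$-values of chains with at most $m$ links. This is again a cost. For a set $\Sigma$, let $g^\Sigma$ be the infimum over chains whose intermediate vertices all lie in $\Sigma$.

**Proof of Theorem 2.2.** Let $0<\varepsilon<1$. Lemma 3.2 gives a nowhere dense definable set $\Sigma$ and a cost $g'$ with

$$\gamma^*\le(g')^\Sigma\le(1+8\varepsilon)\gamma^*.$$

By Lemma 3.3 and the induction hypothesis, there is a cost between $(g')^\Sigma$ and $(1+\varepsilon)(g')^\Sigma$. Since $\varepsilon$ is arbitrary, the theorem follows. □

The first lemma says that, away from a nowhere dense set, short links can be regrouped by direction.

**Lemma 3.1** *For $0<\varepsilon<1$ there are $\eta\in(0,1)$, a nonempty closed nowhere dense definable set $\Sigma$, and a cost $g$ with $\gamma^*\le g\le\gamma$, such that the following holds. If a chain from $x$ to $y$ has length $\ell$, all its links are shorter than $\eta\ell$, and $\operatorname{dist}(x,\Sigma)>2\ell$, then $g(x,y)$ is at most $1+4\varepsilon$ times its value.*

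**Proof.** List the pairs $(\omega_j,\kappa_j)$, $j=1,\dots,N$, with $\omega_j$ in a finite $\varepsilon/L$-net of the unit sphere and $\kappa_j$ a multiple of $\varepsilon$ in $[0,L+2]$. Put $\eta=\varepsilon/(3NL)$. Say that $j$ is *available* at $z$ with step $h>0$ if, for some $z'$,

$$\gamma(z,z')+L|z'-z-h\omega_j|\le\kappa_jh.$$

In that case $\gamma^*(z,z+h\omega_j)\le\kappa_jh$. Let $h_j(z)\in[0,\infty]$ be the infimum of these steps. Every link $(z,z')$ of length $h$ can be assigned an index $j$, available at $z$ with step $h$, such that

$$|z'-z-h\omega_j|\le\varepsilon h/L,\qquad\kappa_jh\le\gamma(z,z')+2\varepsilon h.\tag{3.1}$$

For each $j$ consider the points which have a neighborhood on which

- (i) $h_j=\infty$, or
- (ii) $h_j$ is finite and $C^1$, with $|\nabla h_j|>\eta$, or
- (iii) $h_j$ is finite and $C^1$, with $|\nabla h_j|\le\eta$.

These points form three disjoint open definable sets, whose union is dense by Lemma 2.1. Let $\Sigma$ consist of the origin and the points which, for some $j$, lie in none of them.

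Define

$$g_0(x,y)=\inf\Big\{\sum_j\kappa_j\ell_j+L\Big|y-x-\sum_j\ell_j\omega_j\Big|+\varepsilon\ell\Big\}.\tag{3.2}$$

Here $\ell=\sum\ell_j$, and the infimum is over those $\ell_1,\dots,\ell_N\ge0$ for which $h_j<3\eta\ell$ on the closed ball $\overline B(x,\ell)$ whenever $\ell_j>0$. This function is definable.

We claim that $g_0\ge\gamma^*$. Follow the polygon from $x$ with successive sides $\ell_j\omega_j$, which stays in $\overline B(x,\ell)$. On the side starting at $z$, let $s$ be the largest number in $[0,\ell_j]$ with $\gamma^*(z,z+s\omega_j)\le\kappa_js$. It exists by continuity. We have $s>\ell_j-3\eta\ell$, since otherwise one more available step would increase $s$. Hence

$$\gamma^*(z,z+\ell_j\omega_j)\le\kappa_j\ell_j+3L\eta\ell.$$

Summing over $j$ and adding one link to $y$ proves the claim. Thus $g=\min(\gamma,g_0)$ is a cost between $\gamma^*$ and $\gamma$.

Now take a chain as in the statement, and let $\ell_j$ be the total length of its links with index $j$. If $\ell_j>0$, then $h_j(z)<\eta\ell$ at some vertex $z\in\overline B(x,\ell)$. The ball $\overline B(x,2\ell)$ is connected and misses $\Sigma$, so one of (i)–(iii) holds throughout it. It is not (i).

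The function $z'\mapsto h_j(z')+\eta|z'-z|$ is below $\eta\ell$ at the center of $\overline B(z,\ell)$ and at least $\eta\ell$ on the boundary. It therefore has an interior minimum, at which $|\nabla h_j|\le\eta$. This excludes (ii).

So (iii) holds, and $h_j<3\eta\ell$ on $\overline B(x,\ell)$. The $\ell_j$ are thus admissible in (3.2). By (3.1), $g_0(x,y)$ exceeds the value of the chain by at most $4\varepsilon\ell$. □

**Lemma 3.2** *With $\Sigma$ and $g$ as in Lemma 3.1, there is $m_1$ such that $g'=g^{(m_1)}$ satisfies $\gamma^*\le(g')^\Sigma\le(1+8\varepsilon)\gamma^*$.*

**Proof.** The first inequality follows from $g\ge\gamma^*$ and the triangle inequality. Put $\delta=\varepsilon/L$. Call a chain of length $\ell$ *remote* if all its vertices are at distance at least $\delta^2\ell$ from $\Sigma$. We first find $m_0$ such that, for every remote chain from $x$ to $y$,

$$g^{(m_0)}(x,y)\le(1+5\varepsilon)\times(\text{its value}).\tag{3.3}$$

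Call a subchain *settled* if it is a single link or satisfies the hypotheses of Lemma 3.1. Subdivide the chain in rounds. In each round, and in each unsettled subchain, isolate a longest link and a link containing the midpoint in arc length. This produces at most five subchains, and those other than the isolated links are at most half as long.

Choose $k_0$ with $2^{-k_0}<\delta^2/2$. After $k_0$ rounds every unsettled subchain satisfies the distance condition of Lemma 3.1. It must therefore have a link carrying at least a fraction $\eta$ of its length. Each further round thus multiplies the total unsettled length by at most $1-\eta$.

Choose $k_1$ with $(1-\eta)^{k_1}\le\delta$. After $k_0+k_1$ rounds, replace each subchain by one link. A settled subchain then has $g$-value at most $1+4\varepsilon$ times its former value. The unsettled ones have total $g$-value at most $L\delta\ell=\varepsilon\ell$. This proves (3.3), with $m_0=5^{k_0+k_1}$.

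Now take any chain, and mark its first vertex. After a marked vertex $x_i$, mark the first later vertex $x_l$ such that

$$\operatorname{dist}(x_l,\Sigma)\le\delta\times(\text{length of the chain from }x_i\text{ to }x_l).\tag{3.4}$$

If there is none, mark the last vertex. Stop when the last vertex is marked.

Consider the piece between two consecutive marks, and let $\ell$ be its length. Its intermediate vertices violate (3.4). So those at arc length greater than $\delta\ell$ from its start, if there are any, form a remote chain. Apply (3.3) to that chain. Replace the initial part of the piece, up to the last vertex at arc length at most $\delta\ell$, by one link of $g$-value at most $\varepsilon\ell$. Keep the remaining links, of which there are at most two. The piece has become a chain with at most $m_0+3$ links, whose $g$-value is at most $1+6\varepsilon$ times the original value.

Finally, at each marked vertex other than the two ends, insert a detour to a nearest point of $\Sigma$ and back. By (3.4), the detours have total $g$-value at most $2L\delta=2\varepsilon$ times the length of the original chain. The inserted points of $\Sigma$ divide the new chain into parts with at most $m_0+5$ links. The lemma follows with $m_1=m_0+5$. □

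The last lemma removes the intermediate vertices one piece of $\Sigma$ at a time, as in the elimination of states of Kleene (1956).

**Lemma 3.3** *Assume Theorem 2.2 in dimension $D-1$. Let $g$ be a cost on $\mathbb R^D$ and $\Sigma$ a definable set with empty interior. For every $\varepsilon>0$ there is a cost between $g^\Sigma$ and $(1+\varepsilon)g^\Sigma$.*

**Proof.** Cutting a chain at its vertices in $\Sigma''$ shows that

$$g^{\Sigma'\cup\Sigma''}=(g^{\Sigma'})^{\Sigma''}.$$

If $g^{\Sigma'}$ is replaced by a cost which exceeds it by at most a given factor, the right side grows by at most that factor. By Lemma 2.1 it therefore suffices to treat a single piece $\Sigma$, on which a projection $P$ onto a hyperplane satisfies $|x-y|\le K|Px-Py|$. We identify the hyperplane with $\mathbb R^{D-1}$.

Scale so that $|x-y|\le g(x,y)\le L|x-y|$. Define $\bar g(Px,Py)=g(x,y)$ for $x,y\in\Sigma$, and $\bar g(u,u')=LK|u-u'|$ if $u$ or $u'$ lies outside $P\Sigma$. This is a cost on $\mathbb R^{D-1}$.

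Let $x,y\in\Sigma$. An excursion from $Px$ to $Py$ through points outside $P\Sigma$ has $\bar g$-value at least $LK|Px-Py|\ge g(x,y)$. It can thus be replaced by a single link. It follows that $\bar g^*(Px,Py)=g^\Sigma(x,y)$. Hence, for all $x,y\in\mathbb R^D$,

$$g^\Sigma(x,y)=\min\Big\{g(x,y),\ \inf_{x',y'\in\Sigma}\big[g(x,x')+\bar g^*(Px',Py')+g(y',y)\big]\Big\}.$$

By assumption there is a cost between $\bar g^*$ and $(1+\varepsilon)\bar g^*$. Substituting it for $\bar g^*$ in this formula gives the required cost. □
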